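# A Short Convergence Proof for Dynamic System Identification with Order Statistics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two trigonometric series algorithms of Greblicki and Pawlak recover the nonlinearity of a Hammerstein system, up to scale and shift, from ordered observations. A short, self-contained proof that their mean integrated square error converges to zero is given. The input is independent and identically distributed, with a density bounded away from zero on $[-\pi,\pi]$. The nonlinearity is Lipschitz of order $\alpha\in(0,1]$, the impulse response is absolutely summable, and the output noise is white, independent of the input, and of finite variance. The first estimate is written as a Fourier projection of a step function, and the noise caused by the dynamics is controlled by deleting one input observation. Both algorithms converge whenever the truncation parameter satisfies $q\to\infty$ and $q/n\to0$, which removes the further restrictions of the original theorems. For suitable $q$, the error is $O(n^{-2\alpha/(1+2\alpha)})$, provided that $\alpha\le1/2$ or the nonlinearity has equal values at the two end points.**

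***Index Terms*—Hammerstein system, nonparametric regression, order statistics, orthogonal series, nearest neighbor, leave-one-out argument.**

## I. Introduction

Recovering the nonlinearity of a Hammerstein system is a regression problem in which part of the noise is generated by earlier values of the regressor. When the observations are sorted by input value, this noise and the sorting depend on the same random variables. That dependence is the main obstacle in the analysis of estimates based on order statistics.

Greblicki and Pawlak [1] introduced two such estimates. Their main result, [1, Theorem 1], concerns an independent input with a density bounded away from zero, a nonlinearity Lipschitz of order $\alpha$, and a stable linear subsystem. It states that the mean integrated square error of the first estimate tends to zero if $q\to\infty$, $q/n\to0$, and $q/n^{2\alpha}\to0$, where $q$ is the truncation parameter. Their proof splits the error of each Fourier coefficient into four terms, and derives moments of spacings from the beta distribution and gamma function inequalities. It treats the correlated noise by conditioning on the times at which four order statistics occur and examining the arrangements of those times.

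In this paper, we prove that theorem by a shorter route. The estimate is a partial Fourier sum of one step function, so Bessel's inequality bounds the discretization error of all coefficients at once. The covariance of the noise in the step function is bounded by deleting one observation and comparing samples of sizes $n$ and $n-1$. Instead of the distribution of spacings, we need only the probability that a fixed interval is empty. The whole proof consists of Lemmas 1 and 2 and the few lines following Theorem 1. No result of [1] is used.

The same argument shows that the condition $q/n^{2\alpha}\to0$ is unnecessary. One integration by parts then gives convergence of the second estimate, without the condition $q^3/n^2\to0$ of [1, Theorem 2]. Sections V–VII derive pointwise convergence, rates, and the parallel system as consequences.

The closest earlier work is [1], whose Appendix A already exploits the symmetry of the sample in its time indices. Ordered observations were studied further by Greblicki [2], in the monograph [3], and for wavelets in [4]. Nearest neighbor identification of Hammerstein systems is the subject of [5]. Our comparison of proofs is with [1], since the full texts of [2]–[5] were not available to us.

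The individual tools are classical. Smoothing a step function of the data goes back to Gasser and Müller [6]; see also Chu and Marron [7]. Empty-interval bounds are standard for nearest neighbor estimates [8], and the stability of nearest neighbor rules under deletion of an observation was used by Rogers and Wagner [9]. Our contribution is to apply these tools to the noise produced by the dynamics.

## II. Preliminaries

Let $\{U_t;\ t=\cdots,-1,0,1,\cdots\}$ be independent random variables with values in $[-\pi,\pi]$ and a common density $f$ such that

$$f(u)\ge\delta>0,\qquad u\in(-\pi,\pi). \tag{1}$$

We call $U_1,\cdots,U_n$ the *sample points*. Ties have probability zero and are ignored. The ordered sample points are $U_{(1)}<\cdots<U_{(n)}$, and we put $U_{(0)}=-\pi$, $U_{(n+1)}=\pi$. For $u\in(U_{(j-1)},U_{(j)}]$, $1\le j\le n+1$, define

$$\Delta^-(u)=u-U_{(j-1)},\qquad \Delta^+(u)=U_{(j)}-u.$$

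*Lemma 1:* Let (1) hold. A fixed subinterval of $[-\pi,\pi]$ of length $h$ contains no sample point with probability at most $e^{-n\delta h}$. Moreover, $E\{\Delta^\pm(u)^2\}\le2/(n\delta)^2$ for every $u\in(-\pi,\pi]$.

*Proof of Lemma 1:* The probability is at most $(1-\delta h)^n\le e^{-n\delta h}$. If $\Delta^\pm(u)>h$, the open interval between $u$ and $u\pm h$ lies in $[-\pi,\pi]$ and contains no sample point. Hence $E\{\Delta^\pm(u)^2\}\le\int_0^\infty2he^{-n\delta h}\,dh=2/(n\delta)^2$. □

We write $\|\phi\|^2=(1/2\pi)\int|\phi|^2$, where integrals without limits are over $[-\pi,\pi]$. The partial Fourier sum of $\phi$ over the frequencies $|k|\le q$ is denoted by $S_q\phi$. Bessel's inequality reads $\|S_q\phi\|\le\|\phi\|$. The letter $C$ denotes constants that may depend on the system, but not on $n$, $q$, or $u$.

## III. Identification Algorithms

The output of the cascade system is

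$$Y_t=\sum_{l=0}^\infty g_l\,m(U_{t-l})+Z_t,\qquad \sum_{l=0}^\infty|g_l|<\infty. \tag{2}$$

The $Z_t$'s are uncorrelated, have zero mean and variance $\sigma^2<\infty$, and form a process independent of the input. The nonlinearity satisfies

$$|m(u)-m(v)|\le\gamma|u-v|^\alpha,\qquad u,v\in[-\pi,\pi], \tag{3}$$

for some $\gamma>0$ and $0<\alpha\le1$. The state-space system $(A,b,c,d)$ of [1] is the case $g_0=d$, $g_l=c^TA^{l-1}b$. Its impulse response is absolutely summable because $A$ is asymptotically stable.

Put $\lambda_t=m(U_t)-Em(U_0)$ and $\mu(u)=g_0m(u)+Em(U_0)\sum_{l\ge1}g_l$. Then

$$Y_t=\mu(U_t)+\varepsilon_t,\qquad \varepsilon_t=\xi_t+Z_t,\qquad \xi_t=\sum_{l=1}^\infty g_l\lambda_{t-l}. \tag{4}$$

The function to be recovered is $\mu$, which is bounded and Lipschitz of order $\alpha$. We denote its Fourier coefficients by $c_k=(1/2\pi)\int\mu(u)e^{-iku}\,du$. The $\lambda_t$'s have zero mean and are bounded in absolute value by a constant $L$, so that $|\xi_t|\le G$ with $G=L\sum_{l\ge1}|g_l|$.

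Let $Y_{[j]}$ be the output observed together with $U_{(j)}$. The algorithms of [1] are

$$\hat\mu(u)=\sum_{|k|\le q}\hat c_ke^{iku},\qquad \tilde\mu(u)=\sum_{|k|\le q}\tilde c_ke^{iku}, \tag{5}$$

where $q=q(n)\ge1$ is an integer and

$$\hat c_k=\frac1{2\pi}\sum_{j=1}^nY_{[j]}\int_{U_{(j-1)}}^{U_{(j)}}e^{-iku}\,du,\qquad
\tilde c_k=\frac1{2\pi}\sum_{j=1}^nY_{[j]}(U_{(j)}-U_{(j-1)})e^{-ikU_{(j)}}.$$

For $u\le U_{(n)}$, let $\tau(u)$ be the time index of the smallest sample point in $[u,\pi]$. Define the step functions

$$\bar Y(u)=Y_{\tau(u)},\qquad \bar\mu(u)=\mu(U_{\tau(u)}),\qquad \bar\varepsilon(u)=\varepsilon_{\tau(u)},$$

and set all three equal to zero for $u>U_{(n)}$. Since $\bar Y=Y_{[j]}$ on $(U_{(j-1)},U_{(j)}]$, the $\hat c_k$'s are exactly the Fourier coefficients of $\bar Y$. Thus

$$\hat\mu=S_q\bar Y=S_q\bar\mu+S_q\bar\varepsilon. \tag{6}$$

The dynamics is handled by the following bound on $K(u,v)=E\{\bar\varepsilon(u)\bar\varepsilon(v)\}$.

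*Lemma 2:* Let (1)–(3) hold. For $n\ge3$ and distinct $u,v\in(-\pi,\pi]$,

$$|K(u,v)|\le(G^2+\sigma^2)e^{-n\delta|u-v|}+\frac{4G^2}{n-2}.$$

The lemma is proved in the Appendix. Integrating it over $v$ gives

$$\int|K(u,v)|\,dv\le C/n. \tag{7}$$

## IV. Mean Integrated Square Error

Let $\mathrm{MISE}(\hat\mu)=E\|\hat\mu-\mu\|^2$, and likewise for $\tilde\mu$. Put $R(q)=\sum_{|k|>q}|c_k|^2$, which tends to zero as $q\to\infty$. The only restriction on the truncation parameter in this section's convergence statements is

$$q(n)\to\infty\quad\text{and}\quad q(n)/n\to0\qquad\text{as }n\to\infty. \tag{8}$$

*Theorem 1:* Let (1)–(3) hold. For $n\ge3$ and $q\ge1$,

$$\mathrm{MISE}(\hat\mu)\le C\left(\frac qn+\frac1{n^{2\alpha}}\right)+R(q). \tag{9}$$

In particular, (8) implies $\mathrm{MISE}(\hat\mu)\to0$ as $n\to\infty$.

*Remark 1:* This contains [1, Theorem 1], which assumes $q/n^{2\alpha}\to0$ in addition to (8).

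*Proof of Theorem 1:* By orthogonality, (6), and Bessel's inequality,

$$\|\hat\mu-\mu\|^2=\|\hat\mu-S_q\mu\|^2+R(q)\le2\|S_q\bar\varepsilon\|^2+2\|\bar\mu-\mu\|^2+R(q).$$

For the noise term, (7) gives

$$E\|S_q\bar\varepsilon\|^2=\sum_{|k|\le q}\frac1{4\pi^2}\iint K(u,v)e^{-ik(u-v)}\,du\,dv\le Cq/n.$$

If $u\le U_{(n)}$, then $|\bar\mu(u)-\mu(u)|\le C\Delta^+(u)^\alpha$. Otherwise, $[u,\pi]$ contains no sample point and $|\bar\mu(u)-\mu(u)|=|\mu(u)|\le C$. Lemma 1 and Jensen's inequality therefore yield

$$E|\bar\mu(u)-\mu(u)|^2\le Cn^{-2\alpha}+Ce^{-n\delta(\pi-u)}.$$

Integrating over $u$, we obtain

$$E\|\bar\mu-\mu\|^2\le C(n^{-2\alpha}+n^{-1}), \tag{10}$$

and (9) follows. □

The second algorithm is a small perturbation of the first.

*Theorem 2:* Let (1)–(3) hold. For $n\ge3$ and $1\le q\le n$, (9) also holds for $\tilde\mu$. In particular, (8) implies $\mathrm{MISE}(\tilde\mu)\to0$ as $n\to\infty$.

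*Remark 2:* This contains [1, Theorem 2], which assumes $q\to\infty$, $q/n^{2\alpha}\to0$, and $q^3/n^2\to0$. The last condition implies $q/n\to0$.

*Proof of Theorem 2:* Integration by parts gives

$$(y-x)e^{-iky}-\int_x^ye^{-iku}\,du=-ik\int_x^y(u-x)e^{-iku}\,du.$$

Take $x=U_{(j-1)}$ and $y=U_{(j)}$, multiply by $Y_{[j]}/2\pi$, and sum over $j\le n$. We find that $\tilde c_k-\hat c_k$ is $-ik$ times the $k$th Fourier coefficient of $\Delta^-\bar Y$. Given the input signal, $\bar Y(u)$ has second moment at most $(\sup|\mu|+G)^2+\sigma^2$. Hence, by Bessel's inequality and Lemma 1,

$$E\|\tilde\mu-\hat\mu\|^2\le q^2E\|\Delta^-\bar Y\|^2\le Cq^2/n^2. \tag{11}$$

It remains to combine (11) and the proof of Theorem 1 with

$$\|\tilde\mu-\mu\|^2\le2\|\tilde\mu-\hat\mu\|^2+2\|\hat\mu-S_q\mu\|^2+R(q),$$

noting that $q^2/n^2\le q/n$. □

## V. Pointwise Convergence

The same bounds recover [1, Theorem 3] at interior points. Here we retain the original restrictions on $q$.

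*Theorem 3:* Let (1)–(3) and (8) hold, let $q/n^{2\alpha}\to0$, and fix $u\in(-\pi,\pi)$. Then $E(\hat\mu(u)-\mu(u))^2\to0$ as $n\to\infty$. If also $q^3/n^2\to0$, then $E(\tilde\mu(u)-\mu(u))^2\to0$.

*Proof of Theorem 3:* The real function $D(v)=\sum_{|k|\le q}e^{ik(u-v)}$ satisfies $\|D\|^2=2q+1$, and $S_q\phi(u)=(1/2\pi)\int\phi D$. From $2|D(v)D(w)|\le D(v)^2+D(w)^2$, the symmetry of $K$, and (7), we get

$$E(S_q\bar\varepsilon(u))^2\le\frac1{4\pi^2}\iint|K(v,w)|D(v)^2\,dv\,dw\le Cq/n.$$

The Cauchy–Schwarz inequality gives $|S_q\phi(u)|^2\le(2q+1)\|\phi\|^2$. Applying it to $\bar\mu-\mu$ and to $\tilde\mu-\hat\mu$, and using (6), (10), and (11), we obtain

$$E(\hat\mu(u)-S_q\mu(u))^2\le Cq(n^{-1}+n^{-2\alpha}),\qquad E(\tilde\mu(u)-\hat\mu(u))^2\le Cq^3/n^2.$$

Finally, by Dini's test [10, ch. II], the Fourier series of an integrable function converges to its value at each interior point where the function satisfies a Lipschitz condition of positive order. Thus $S_q\mu(u)\to\mu(u)$. □

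## VI. Convergence Rates

To obtain rates, we need a bound on $R(q)$. The next lemma is a form of Lorentz's inequality [11] that allows for a jump at the end points.

*Lemma 3:* Let (3) hold, and put $J=|\mu(\pi)-\mu(-\pi)|$. Then $R(q)\le C(q^{-2\alpha}+J^2q^{-1})$ for $q\ge1$.

*Proof of Lemma 3:* Extend $\mu$ periodically from $(-\pi,\pi]$, and let $0<h\le2$. We have $|\mu(u+h)-\mu(u)|\le Ch^\alpha$, except on a set of length $h$ in each period, where the bound is $J+Ch^\alpha$. By Parseval's identity,

$$\sum_k|c_k|^2(2-2\cos kh)\le C(h^{2\alpha}+J^2h).$$

Now average over $h\in(0,2/q)$. The factor $2-2\cos kh$ is nonnegative, and for $|k|>q$ its average is $2-(q/k)\sin(2k/q)\ge1$. □

Theorems 1 and 2 and Lemma 3 give the following at once. Here $a_n\approx b_n$ means that $a_n/b_n$ has a finite positive limit.

*Theorem 4:* Let (1)–(3) hold, and suppose that $\alpha\le1/2$ or $m(-\pi)=m(\pi)$. For $q(n)\approx n^{1/(1+2\alpha)}$,

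$$\mathrm{MISE}(\hat\mu)=O(n^{-2\alpha/(1+2\alpha)})\quad\text{and}\quad\mathrm{MISE}(\tilde\mu)=O(n^{-2\alpha/(1+2\alpha)}).$$

*Remark 3:* For $\alpha<1/2$, this improves the rate $O(n^{-4\alpha^2/(1+2\alpha)})$ of [1, Theorem 4]. For $\alpha>1/2$, the end-point condition is not stated in that theorem, but it cannot be omitted. Indeed, for $\mu(u)=u$ we have $|c_k|=1/|k|$, $k\ne0$. The error of either estimate is then at least $R(q)\ge2/(q+1)$, which is of order $n^{-1/(1+2\alpha)}$.

Smoother characteristics need no new argument. If (1)–(3) hold with $\alpha=1$ and $R(q)=O(q^{-2p})$ for some $p>0$, then (9) gives the rate $O(n^{-2p/(1+2p)})$ for both estimates when $q(n)\approx n^{1/(1+2p)}$.

## VII. Other Systems

The proofs of Lemma 2 and Theorems 1–3 use the cascade structure only through (4). They require that $\mu$ be Lipschitz of order $\alpha$, and that $\lambda_t$ be a fixed bounded function of $U_t$ with zero mean. The parallel system

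$$Y_t=m(U_t)+\sum_{l=0}^\infty g_lU_{t-l}+Z_t,$$

with $m$, $\{g_l\}$, $\{U_t\}$, and $\{Z_t\}$ as before, has this form with

$$\mu(u)=m(u)+g_0u+EU_0\sum_{l\ge1}g_l,\qquad\lambda_t=U_t-EU_0.$$

Theorems 1–3 therefore hold for it as well. This contains [1, Theorem 6].

For a cascade system with $g_0=0$, one pairs $U_t$ with $Y_{t+1}$. The new pairs satisfy (2) with $g_{l+1}$ in place of $g_l$, so all our results apply to them.

## VIII. Final Remarks

The proof gains from working with a fixed point $u$ and its neighbor $U_{\tau(u)}$ instead of a fixed rank and its spacing. The dependence between the sorting and the dynamics then reduces to the fact that deleting one observation seldom changes $\tau(u)$. The input density enters the bounds only through Lemma 1, which explains why its smoothness has no effect on the rates.

## Appendix

*Proof of Lemma 2:* Let $u<v$. If $[u,v)$ contains no sample point, then $\bar\varepsilon(u)=\bar\varepsilon(v)$. Given the input signal, this common value has second moment at most $G^2+\sigma^2$. By Lemma 1, this event contributes at most $(G^2+\sigma^2)e^{-n\delta(v-u)}$ to $|K(u,v)|$. If $[v,\pi]$ contains no sample point, then $\bar\varepsilon(v)=0$.

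There remains the event $B$ that both $[u,v)$ and $[v,\pi]$ contain a sample point. On $B$ we have $\tau(u)\ne\tau(v)$, so all products involving $Z$ have zero mean given the input signal. The contribution of $B$ is thus $E\{\xi_{\tau(u)}\xi_{\tau(v)}1_B\}$. After expanding both factors by (4), it suffices to show that for all lags $l,l'\ge1$,

$$|E\{\lambda_{\tau(u)-l}\,\lambda_{\tau(v)-l'}1_B\}|\le\frac{4L^2}{n-2}. \tag{A.1}$$

For distinct $s,t\in\{1,\cdots,n\}$, let $A_{st}$ be the event that $U_s$ is the smallest sample point in $[u,v)$ and $U_t$ is the smallest sample point in $[v,\pi]$. These events partition $B$, and by symmetry

$$P(A_{st})=\frac{p_n}{n(n-1)},\qquad p_n=P(B). \tag{A.2}$$

Adding a sample point cannot destroy $B$, so $p_{n-1}\le p_n\le1$. The expectation in (A.1) equals

$$\sum_{s\ne t}E\{\lambda_a\lambda_b1_{A_{st}}\},\qquad a=s-l,\quad b=t-l'.$$

For each $s$, at most two values of $t$ give $a\in\{t,b\}$. By (A.2), these pairs contribute at most $2L^2/(n-1)$ in absolute value.

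For every other pair, $a\notin\{s,t,b\}$. Define $A'_{st}$ in the same way as $A_{st}$, but with $U_a$ deleted from the sample. If $a\le0$, nothing is deleted. Then $A_{st}\subset A'_{st}$, and $\lambda_a$ is independent of $\lambda_b1_{A'_{st}}$. Hence $E\{\lambda_a\lambda_b1_{A'_{st}}\}=0$, and

$$|E\{\lambda_a\lambda_b1_{A_{st}}\}|\le L^2\big(P(A'_{st})-P(A_{st})\big).$$

The right side is zero if $a\le0$. If $a\ge1$, then (A.2) for a sample of size $n-1$ gives

$$P(A'_{st})=\frac{p_{n-1}}{(n-1)(n-2)}\le\frac n{n-2}P(A_{st}).$$

Each such term is therefore at most $2L^2P(A_{st})/(n-2)$ in absolute value, and together they contribute at most $2L^2/(n-2)$. This proves (A.1) and the lemma. □
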